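\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dom}{{\rm dom\,}}
\newcommand{\Rinf}{\RR \cup \{ +\infty \}}
\newcommand{\Lnat}{{L$^{\natural}$}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Polynomial-Time Approximation of Steepest Descent\\
Directions for Semi-strictly Quasi \Lnat-convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each iteration of steepest descent for a semi-strictly quasi
\Lnat-convex function minimizes a set function that is submodular only in
an ordinal sense. We give a polynomial-time approximation scheme, with an
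ordinal guarantee, for finite-valued set functions of this kind. For fixed
$\eps>0$, it uses $O(n^2)$ comparisons and finds a set that is at least as
good as the worst member of every Hamming ball of radius $\eps n$. Either of
the two halves of the Milgrom--Shannon condition is sufficient. Under the next
weaker condition in the literature, the same guarantee needs exponentially
many evaluations for every fixed $\eps<1/2$. The scheme gives approximate
steepest descent directions when the effective domain is a box. We do not
settle whether exact minimization takes polynomial time.
\end{abstract}

\section{Results}

We consider the problem solved in one iteration of the steepest descent
algorithm of Murota--Shioura \cite{MS23}, and show that it has a deterministic
polynomial-time approximation scheme that only compares function values.

\medskip

Let $N=\{1,2,\ldots,n\}$, and write $e_X$ for the characteristic vector of
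$X\subseteq N$. Following \cite{MS23}, a function $g:\Z^n\to\Rinf$ is
{\it semi-strictly quasi \Lnat-convex} if, for all $p,q\in\dom g$ and
$\lambda\in\Z_+$, the vectors $p'=(p-\lambda\1)\vee q$ and
$q'=p\wedge(q+\lambda\1)$ satisfy both of
\begin{align}
& g(p)>g(p'), \ \mbox{ or } \ g(q)>g(q'), \ \mbox{ or } \
  (g(p),g(q))=(g(p'),g(q')), \tag{I}\\
& g(q)>g(p'), \ \mbox{ or } \ g(p)>g(q'), \ \mbox{ or } \
  (g(q),g(p))=(g(p'),g(q')). \tag{II}
\end{align}
Steepest descent moves from $p$ to a best vector of the form $p+\sigma e_X$
with $\sigma\in\{+1,-1\}$ and $X\subseteq N$. The exact number of iterations
is determined in \cite{MS23}. The cost of an iteration, which is a choice among
exponentially many vectors, is not considered there.

For an \Lnat-convex function this choice is an instance of submodular function
minimization, and takes polynomial time \cite{GLS81,IFF01,Sch00}.
Those algorithms add and subtract function values, whereas (I) and (II) only
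constrain their order. The relevant conditions on a set function
$f:2^N\to\RR$ are the following, each required for all $X,Y\subseteq N$:
\begin{align}
f(X)\le f(X\cap Y) &\ \Longrightarrow\ f(X\cup Y)\le f(Y), \tag{Q1}\\
f(X)< f(X\cap Y) &\ \Longrightarrow\ f(X\cup Y)< f(Y), \tag{Q2}\\
f(X)< f(X\cap Y) &\ \Longrightarrow\ f(X\cup Y)\le f(Y). \tag{Q3}
\end{align}
The labels are those of Fujishige--Mizutani \cite{FM26}.
The conjunction of (Q1) and (Q2) is the quasisubmodularity of
Milgrom--Shannon \cite{MiSh94}, called semistrict quasisubmodularity in
Murota--Shioura \cite{MS03}. Each of (Q1) and (Q2) implies (Q3).

Minimizers under these conditions are studied in \cite{FM26,MS03}; the
optimality criteria given there involve exponentially many sets.
Mei--Zhao--Lu \cite{MZL15} compute an interval of $2^N$ containing all
minimizers of a quasisubmodular function, but the interval may be all of $2^N$.
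Optimization by comparisons is studied by Cohen-Addad et al.\ \cite{CA25} for
linear objectives, and by Fox--Woodruff \cite{FW26}, who find a nontrivial
minimizer of a symmetric submodular function with $O(n^3)$ comparisons.
We know of no published polynomial-time approximation scheme for
quasisubmodular functions.

An additive or relative error changes when $f$ is composed with a strictly
increasing function, while (Q1)--(Q3) do not. We therefore measure the error in
the argument. For $r\ge 0$, define
\begin{equation}\label{eqn:robust}
 {\rm opt}_r(f)=\min_{R\subseteq N}\
 \max\{f(Y)\mid Y\subseteq N,\ |Y\sd R|\le r\},
\end{equation}
where $\sd$ denotes the symmetric difference. Thus ${\rm opt}_0(f)=\min f$,
and $f(X)\le{\rm opt}_r(f)$ means that the sets strictly better than $X$
contain no Hamming ball of radius $r$. In particular, changing at most $r$
elements of a minimizer gives a set that is no better than $X$.
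A {\it comparison} returns the sign of $f(X)-f(Y)$ for given $X$ and $Y$.

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $0<\eps\le 1/2$, and let $f:2^N\to\RR$ satisfy {\rm (Q1)} or satisfy
{\rm (Q2)}. A set $X$ with $f(X)\le{\rm opt}_{\eps n}(f)$ can be found
deterministically with
\[
 2^{O(\eps^{-3}\log(1/\eps))}\,n^2+2^{O(\eps^{-6})}
\]
comparisons. The running time is at most this bound times a polynomial in $n$
that does not depend on $\eps$.
\end{theorem}

\begin{proof}
See Section \ref{SCmain}.
\end{proof}

Suppose, for example, that changing one element changes the value of $f$ by at
most $L$. Then the output satisfies $f(X)\le\min f+\eps nL$. The same output
has this guarantee for every strictly increasing transform of $f$, with the
constant $L$ of that transform. The running time remains polynomial in $n$ for
$\eps$ of order $(\log\log n/\log n)^{1/3}$.

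For fixed $\eps<1/2$, a ball of radius $\eps n$ is an exponentially small part
of $2^N$. Under (Q3) alone it can be hidden, so Theorem \ref{thm:main} does not
extend to that class.

\begin{theorem}\label{thm:lower}
Let $0<\eps<1/2$. Suppose that a randomized algorithm evaluates $f$ at most $T$
times and, for every $f:2^N\to\{0,1\}$ satisfying {\rm (Q3)}, outputs with
probability at least $2/3$ a set $X$ with $f(X)\le{\rm opt}_{\eps n}(f)$.
Then $T+1\ge\frac23\exp(2(1/2-\eps)^2n)$.
\end{theorem}

\begin{proof}
See Section \ref{SClower}.
\end{proof}

We now describe the algorithm for Theorem \ref{thm:main}. After breaking ties
(Lemma \ref{lem:ties}), we may assume that $f$ is injective and satisfies (Q2).
We abbreviate $X\cup\{i\}$ and $X\setminus\{i\}$ to $X+i$ and $X-i$, and put
\begin{equation}\label{eqn:param}
 m=\lceil 16/\eps\rceil,\qquad \nu=n/m^2 .
\end{equation}

A {\it score vector} is a vector $x\in\{0,1,\ldots,m\}^N$. Let
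$k_1>k_2>\cdots>k_s$ be the distinct values of its components, and define
\[
 V_0=\emptyset,\qquad V_a=\{i\in N\mid x(i)\ge k_a\},\qquad
 \theta_a=k_a/m \qquad (a=1,\ldots,s).
\]
We call $V_a\setminus V_{a-1}$ the $a$th {\it block}. For each block we
construct two sequences of sets, which end at a common set $P_a$.
\begin{itemize}
\item
The {\it lower path} starts at $C=V_{a-1}$. As long as some
$i\in V_a\setminus C$ has $f(C+i)>f(C)$, add to $C$ the element
$i\in V_a\setminus C$ that maximizes $f(C+i)$. The last set is $P_a$.
\item
The {\it upper path} starts at $C=V_a$. As long as $C\ne P_a$, delete from $C$
the element $i\in C\setminus P_a$ that maximizes $f(C-i)$.
\end{itemize}
Both paths choose the {\it largest} available value. Every element of $N$ is
added or deleted on exactly one of the $2s$ paths.

To form a {\it child} of $x$, choose a path and a positive multiple $t$ of
$\lceil\nu\rceil$ not exceeding its number of steps. Let $I$ consist of the
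elements treated in its first $t$ steps. The child is $x-e_I$ for a lower path
and $x+e_I$ for an upper path, provided that this is a score vector.

\medskip

\noindent
{\bf Algorithm} {\sc OrdinalMin}\\
Step 0: If $n<m^6$, then output a minimizer found by enumeration and stop.\\
Step 1: Starting from the root $x=(0,\ldots,0)$, generate the tree of children
down to depth $m^3$.\\
Step 2: Among the sets $V_0,\ldots,V_s$ of all the generated score vectors,
output one with the smallest value of $f$.

\medskip

We return to functions on $\Z^n$. A {\it box} is a product of integer
intervals. For $p\in\dom g$ and $\sigma\in\{+1,-1\}$, let
$N_\sigma=\{i\in N\mid p+\sigma e_{\{i\}}\in\dom g\}$.

\begin{theorem}\label{thm:direction}
Let $g$ be a semi-strictly quasi \Lnat-convex function such that $\dom g$ is a
box, and let $p\in\dom g$ and $0<\eps\le1/2$. Within the bounds of Theorem
\ref{thm:main}, we can find $\sigma\in\{+1,-1\}$ and $X\subseteq N_\sigma$ such
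that
\[
 g(p+\sigma e_X)\le
 \max\{g(p+\tau e_Y)\mid Y\subseteq N_\tau,\ |Y\sd R|\le\eps n\}
\]
for every $\tau\in\{+1,-1\}$ and every $R\subseteq N_\tau$.
\end{theorem}

\begin{proof}
Define $f_\sigma(X)=g(p+\sigma e_X)$ for $X\subseteq N_\sigma$. These values
are finite since $\dom g$ is a box. With $\lambda=0$, condition (II) gives (Q2)
for $f_{+1}$, and condition (I) gives (Q2) for $f_{-1}$. Apply Theorem
\ref{thm:main} to both functions and take the better output.
\end{proof}

When $g$ is an unknown increasing transform of an \Lnat-convex function, these
directions also give a global error bound.

\begin{theorem}\label{thm:global}
Let $h$ be an \Lnat-convex function whose effective domain is a box with side
lengths at most $K$, where $K\ge1$, and suppose that
$|h(p)-h(q)|\le L\|p-q\|_1$ on this box. Let $0<\eps\le1/2$. From any initial
vector in the box, $\lceil 2K\ln(1/\eps)\rceil$ moves given by Theorem
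\ref{thm:direction} lead to a vector $p$ with $h(p)\le\min h+3\eps nKL$.
The values of $h$ are accessed only through comparisons.
\end{theorem}

\begin{proof}
See Section \ref{SCglobal}.
\end{proof}

These results have two limitations. The guarantee of Theorem \ref{thm:main} is
weak when a few changes to a minimizer raise its value greatly, and it does not
give exact minimization in polynomial time. Also, the exact iteration count of
\cite{MS23} concerns exact steepest directions, and we do not claim it for the
approximate ones.

\section{Proofs}

The proof of Theorem \ref{thm:main} has two parts. First, the paths of a score
vector certify a lower bound on $f(Y)$ for every $Y$ that satisfies certain
counting conditions. Second, for every $R$, some generated score vector has such
a set $Y$ close to $R$.

Several ingredients come from earlier work. Sorting by scores is taken from the
greedy algorithm of Edmonds \cite{Edm70}. Following a set through shrinking
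intervals of $2^N$ resembles the analysis of the double greedy algorithm of
Buchbinder et al.\ \cite{BFNS15}. The second part is the potential argument of
weak regularity, as in Frieze--Kannan \cite{FK99} and
Trevisan--Tulsiani--Vadhan \cite{TTV09}. The main step is Lemma
\ref{lem:sweep}, which replaces Edmonds' summation of marginal values by an
argument about their order.

We begin with three basic properties.

\begin{lemma}\label{lem:ties}
If $f$ satisfies {\rm (Q1)} or {\rm (Q2)}, then there is an injective function
$f'$ satisfying {\rm (Q2)} such that $f'(X)\le f'(Y)$ implies $f(X)\le f(Y)$.
A comparison for $f'$ needs one comparison for $f$.
\end{lemma}

\begin{proof}
Let $\omega(X)=\sum_{i\in X}2^i$. Order the sets lexicographically by
$(f,-\omega)$ in the case of (Q1), and by $(f,\omega)$ in the case of (Q2).
Let $f'$ be the rank in this order. Suppose $f'(X)<f'(X\cap Y)$. Then
$X\not\subseteq Y$, so $\omega(X)>\omega(X\cap Y)$ and
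$\omega(X\cup Y)>\omega(Y)$. In the first case $f(X)\le f(X\cap Y)$, whence
$f(X\cup Y)\le f(Y)$. In the second case $f(X)<f(X\cap Y)$, whence
$f(X\cup Y)<f(Y)$. Both give $f'(X\cup Y)<f'(Y)$.
\end{proof}

The inequality $f'(X)\le{\rm opt}_r(f')$ implies $f(X)\le{\rm opt}_r(f)$.
If we do not know which of (Q1) and (Q2) holds, we run the algorithm with both
orders and take the better output. Until the end of Section \ref{SCmain}, we
assume that $f$ is injective and satisfies (Q2).

\begin{lemma}\label{lem:rules}
The following hold for $X,C,V\subseteq N$ and $i\in N$.
\begin{enumerate}
\item[\rm (i)] If $C\subseteq X$, $i\notin X$, and $f(X)<f(C)$, then
$f(X+i)<f(C+i)$.
\item[\rm (ii)] If $X\subseteq C$, $i\in X$, and $f(X)<f(C)$, then
$f(X-i)<f(C-i)$.
\item[\rm (iii)] If $f(X)<f(V)$, then $f(X\cap V)<f(V)$ or $f(X\cup V)<f(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is (Q2) for the pair $(X,C+i)$.

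In (ii) we have $X\ne C$. If the conclusion fails, then $f(C-i)<f(X-i)$ by
injectivity. Now (Q2) for $(C-i,X)$ gives $f(C)<f(X)$, a contradiction.

In (iii), if $V\subseteq X$, then $X\cup V=X$ and we are done. Otherwise
$f(X\cap V)\ne f(V)$. If $f(V)<f(X\cap V)$, then (Q2) for $(V,X)$ gives
$f(X\cup V)<f(X)<f(V)$.
\end{proof}

We write a path as $C_0,C_1,\ldots,C_\ell$, and denote by $i_t$ the element added
or deleted in step $t$, which leads from $C_{t-1}$ to $C_t$. The length $\ell$
may be zero. There are at most $2(m+1)$ paths, and their lengths sum to $n$.

\begin{lemma}\label{lem:paths}
Every path satisfies $f(C_0)<f(C_1)<\cdots<f(C_\ell)$ and
\begin{equation}\label{eqn:greedy}
 f(C_{t-1}\sd\{i_{t'}\})\le f(C_t)\qquad(1\le t\le t'\le\ell).
\end{equation}
\end{lemma}

\begin{proof}
The element $i_{t'}$ was a candidate in step $t$, which gives
\eqref{eqn:greedy}. The values increase on a lower path by construction.
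For the upper path of block $a$, the stopping rule of the lower path and
injectivity give $f(P_a+i_t)<f(P_a)$. Since $P_a\subseteq C_t$ and
$i_t\notin C_t$, condition (Q2) for $(P_a+i_t,C_t)$ gives $f(C_{t-1})<f(C_t)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{SCmain}

Step 0 needs $2^{O(\eps^{-6})}$ comparisons and is exact, so assume $n\ge m^6$.
A score vector has at most $n/\lceil\nu\rceil\le m^2$ children, and its paths are
found with $O(n^2)$ comparisons. The tree has $m^{O(m^3)}$ nodes. This proves the
bounds on comparisons and time. It remains to prove the guarantee.

Fix a score vector. An element of a lower path is {\it wrong} for
$Y\subseteq N$ if it is not in $Y$. An element of an upper path is wrong for $Y$
if it is in $Y$. To {\it correct} a wrong element is to add it to $Y$ or delete it
from $Y$, respectively. For a given path, let $w_Y(t)$ be the number of wrong
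elements among $i_1,\ldots,i_t$. The {\it rate} of a path of block $a$ is
\[
 \pi=\begin{cases}1-\theta_a & \mbox{for the lower path},\\
                  \theta_a & \mbox{for the upper path}.\end{cases}
\]

Let $b=\lceil n^{1/3}\rceil$. On every path, mark the values $f(C_t)$ for which
$t=\ell$ or $t$ is a multiple of $b$, including $t=0$. Let
$\gamma_0<\gamma_1<\cdots<\gamma_J$ be all the marked values. They include every
$f(V_a)$ and every $f(P_a)$. By Lemma \ref{lem:paths} and by counting,
\begin{equation}\label{eqn:cuts}
 \gamma_0=\min_{0\le a\le s}f(V_a),\qquad J+1\le n/b+4(m+1).
\end{equation}
We say that step $t$ of a path {\it lies in range $j$} if
$\gamma_{j-1}\le f(C_{t-1})<f(C_t)\le\gamma_j$.

Given $\xi_1,\ldots,\xi_J\in(0,1)$, we call a step of a path of block $a$
{\it usable} if it lies in some range $j$ and
\begin{equation}\label{eqn:usable}
 \xi_j>\theta_a \ \mbox{ (lower path)},\qquad
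 \xi_j\le\theta_a \ \mbox{ (upper path)}.
\end{equation}
For a given path, let $u(t)$ be the number of usable steps among the first $t$.

\begin{lemma}\label{lem:sweep}
Let $\xi_1,\ldots,\xi_J\in(0,1)$ be arbitrary. If $Y\subseteq N$ satisfies
$w_Y(t)\le u(t)$ for every path and every $t$, then $f(Y)\ge\gamma_0$.
\end{lemma}

\begin{proof}
Suppose that $f(Y)<\gamma_0$.

\smallskip
{\bf [Step 1: a schedule of corrections]}\quad
On each path, assign the $k$th wrong element to the $k$th usable step.
By the hypothesis this is possible, and a wrong element $i_{t'}$ is assigned to a
step $t\le t'$. Let $Y_j$ be obtained from $Y$ by correcting all elements whose
assigned steps lie in ranges $1,\ldots,j$. Thus $Y_0=Y$. For $1\le a\le c\le s$,
put
\[
 X_j(a,c)=(Y_j\cup V_{a-1})\cap V_c .
\]
We construct nested intervals of block indices
$[a_0,c_0]\supseteq[a_1,c_1]\supseteq\cdots\supseteq[a_J,c_J]$, all nonempty,
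such that
\begin{align}
 & f(X_j(a_j,c_j))<\gamma_j, \label{eqn:inv1}\\
 & f(V_k)>\gamma_j\qquad(a_j\le k<c_j). \label{eqn:inv2}
\end{align}

\smallskip
{\bf [Step 2: shrinking the interval]}\quad
Suppose that an interval $[a,c]$ satisfies
\begin{equation}\label{eqn:weak}
 f(X_j(a,c))<\gamma_j,\qquad f(V_k)\ge\gamma_j\quad(a\le k<c).
\end{equation}
We claim that some nonempty subinterval satisfies \eqref{eqn:inv1} and
\eqref{eqn:inv2}. If all the inequalities in \eqref{eqn:weak} are strict, take
$[a,c]$. Otherwise $f(V_k)=\gamma_j$ for exactly one $k$ with $a\le k<c$, by
injectivity. We have
\[
 X_j(a,c)\cap V_k=X_j(a,k),\qquad X_j(a,c)\cup V_k=X_j(k+1,c).
\]
By Lemma \ref{lem:rules}\,(iii), one of $[a,k]$ and $[k+1,c]$ has the required
properties.

The interval $[1,s]$ satisfies \eqref{eqn:weak} for $j=0$, because
$X_0(1,s)=Y$. This gives $[a_0,c_0]$.

\smallskip
{\bf [Step 3: crossing a range]}\quad
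Let $j\ge1$ and $[a,c]=[a_{j-1},c_{j-1}]$. We verify \eqref{eqn:weak}, so that
Step 2 gives $[a_j,c_j]$. For $a\le k<c$, the value $f(V_k)$ is marked and
exceeds $\gamma_{j-1}$. Hence it is at least $\gamma_j$.

A path starting at such a set $V_k$ has no step in range $j$. Among the paths of
blocks $a,\ldots,c$, this leaves only the lower path of block $a$ and the upper
path of block $c$. They cannot both have a usable step in range $j$, since
\eqref{eqn:usable} would give $\xi_j>\theta_a\ge\theta_c\ge\xi_j$. Therefore
$X_j(a,c)$ arises from $X=X_{j-1}(a,c)$ by corrections on at most one path.
If there are no corrections, then $f(X)<\gamma_{j-1}<\gamma_j$ and we are done.

Otherwise, perform the corrections on $X$ in the order of their assigned steps.
We show that $f(X)<f(C_t)$ holds after the correction assigned to step $t$.
Just before this correction we have
\[
 f(X)<f(C_{t-1}).
\]
For the first correction this follows from $f(X)<\gamma_{j-1}\le f(C_{t-1})$.
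For a later one it follows from the bound for the previous correction and Lemma
\ref{lem:paths}. Moreover, every wrong element among $i_1,\ldots,i_{t-1}$ was
assigned to a step before $t$, and has already been corrected. Hence
$C_{t-1}\subseteq X$ on the lower path of block $a$, and $X\subseteq C_{t-1}$ on
the upper path of block $c$.

Let $i_{t'}$, where $t'\ge t$, be the element assigned to step $t$. It lies
outside $X$ in the first case and in $X$ in the second. Lemma
\ref{lem:rules}\,(i) or (ii), followed by \eqref{eqn:greedy}, gives
\[
 f(X\sd\{i_{t'}\})<f(C_{t-1}\sd\{i_{t'}\})\le f(C_t),
\]
as required. The last of these steps has $f(C_t)\le\gamma_j$, so
\eqref{eqn:weak} holds.

\smallskip
{\bf [Step 4: the contradiction]}\quad
Take $a\in[a_J,c_J]$, and let $j$ be the index with $\gamma_j=f(P_a)$. Since the
intervals are nested, $a\in[a_j,c_j]$. Both $f(V_{a-1})$ and $f(V_a)$ are at most
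$\gamma_j$ by Lemma \ref{lem:paths}, so \eqref{eqn:inv2} forces $a_j=c_j=a$.
All usable steps of the two paths of block $a$ lie in ranges $1,\ldots,j$.
Hence $Y_j$ agrees with $P_a$ on this block, and $X_j(a,a)=P_a$. Now
\eqref{eqn:inv1} reads $f(P_a)<f(P_a)$, which is impossible.
\end{proof}

We next choose $\xi_1,\ldots,\xi_J$ so that the steps of each path are usable at
nearly its rate.

\begin{lemma}\label{lem:share}
There exist $\xi_1,\ldots,\xi_J\in(0,1)$ such that $u(t)\ge\pi t-4\nu$ for every
path and every $t$.
\end{lemma}

\begin{proof}
Choose the $\xi_j$ independently and uniformly at random. Consider a path of
length $\ell$ and rate $\pi$, and let $d_j$ be the number of its steps in range
$j$. Then $d_j\le b$, since every $b$th value of the path is marked. The number
$U_j$ of its usable steps in range $j$ equals $d_j$ with probability $\pi$, and
equals zero otherwise. The variables $U_j$ are independent, and their variances
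sum to at most $b\ell/4$. Kolmogorov's inequality gives
\[
 \Pr\Big[\max_{k}\Big|\sum_{j\le k}(U_j-\pi d_j)\Big|\ge\sqrt{bn}\,\Big]
 \le\frac{\ell}{4n}.
\]
The lengths sum to $n$, so there is a choice of the $\xi_j$ for which this event
occurs on no path. Fix such a choice.

A step lies in no range only if a marked value is strictly between its two
values. Each path has at most $J+1$ such steps. Of the remaining steps among the
first $t$, discard those in the last range that they meet; there are at most $b$
of them. What is left consists of all steps of the path in ranges $1,\ldots,k$,
for some $k\ge0$. Therefore
\[
 u(t)\ge\pi t-(J+1)-b-\sqrt{bn}.
\]
Since $n\ge m^6$ and $m\ge32$, we have $m^4\le n^{2/3}\le\nu$. It follows that
$n/b\le\nu$, $4(m+1)+b\le\nu$, and $\sqrt{bn}\le2\nu$. Together with
\eqref{eqn:cuts}, these give the claim.
\end{proof}

We say that a score vector {\it fits} $R\subseteq N$ if each of its paths, with
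length $\ell$ and rate $\pi$, satisfies
\begin{equation}\label{eqn:fit}
 w_R(t)\le\pi t+\ell/m+\nu
\end{equation}
for all multiples $t$ of $\lceil\nu\rceil$ with $0\le t\le\ell$.

\begin{lemma}\label{lem:fit}
For every $R\subseteq N$, some score vector generated by {\sc OrdinalMin} fits
$R$.
\end{lemma}

\begin{proof}
Define $\Phi(x)=\sum_{i\in N}(x(i)/m-e_R(i))^2$. Suppose that $x$ does not fit
$R$. Take a path, say of block $a$, and a value $t$ violating \eqref{eqn:fit}.
Let $I=\{i_1,\ldots,i_t\}$, and put $\sigma=-1$ for a lower path and $\sigma=+1$
for an upper path. In both cases,
\[
 \sigma\sum_{i\in I}(e_R(i)-\theta_a)=w_R(t)-\pi t>\ell/m+\nu .
\]
This implies $t>0$ and $\pi<1$. Thus $x+\sigma e_I$ is a score vector, and is a
child of $x$. Moreover,
\[
 \Phi(x+\sigma e_I)-\Phi(x)
 =-\frac2m\,(w_R(t)-\pi t)+\frac{t}{m^2}
 <-\frac{2\nu}{m}=-\frac{2n}{m^3}.
\]
The function $\Phi$ is nonnegative, and is at most $n$ at the root. Following
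such children from the root, we therefore reach a vector that fits $R$ at depth
at most $m^3/2$.
\end{proof}

We now complete the proof of Theorem \ref{thm:main}. Let $R\subseteq N$ be
arbitrary. Take a generated score vector that fits $R$, and take
$\xi_1,\ldots,\xi_J$ from Lemma \ref{lem:share}. Rounding $t$ down to a multiple
of $\lceil\nu\rceil$ changes it by at most $\nu$, so \eqref{eqn:fit} gives
\[
 w_R(t)\le\pi t+\ell/m+2\nu\qquad(0\le t\le\ell)
\]
on every path. Obtain $Y$ from $R$ by correcting the first
$\lceil\ell/m+6\nu\rceil$ wrong elements of each path, or all of them if there
are fewer. Then
\[
 w_Y(t)\le\max\{0,\ \pi t-4\nu\}\le u(t),
\]
and Lemma \ref{lem:sweep} gives $f(Y)\ge\gamma_0=\min_a f(V_a)$. Hence the output
$X$ satisfies $f(X)\le f(Y)$. On the other hand, $\nu\ge1$ and $m\ge32$ give
\[
 |Y\sd R|\le\frac nm+2(m+1)\cdot7\nu\le\frac{16n}{m}\le\eps n .
\]
Since $R$ was arbitrary, $f(X)\le{\rm opt}_{\eps n}(f)$. This proves Theorem
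\ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:lower}}\label{SClower}

For $R\subseteq N$, let $d(X)=|X\sd R|$. Define $f_R(X)=0$ if $d(X)\le\eps n$,
and $f_R(X)=1$ otherwise. We have
\[
 d(X)+d(Y)=d(X\cap Y)+d(X\cup Y).
\]
If $f_R(X)<f_R(X\cap Y)$, then $d(X)<d(X\cap Y)$. Hence $d(X\cup Y)<d(Y)$ and
$f_R(X\cup Y)\le f_R(Y)$. Thus $f_R$ satisfies (Q3). Since
${\rm opt}_{\eps n}(f_R)=0$, a successful output is within distance $\eps n$ of
$R$.

Fix the random choices of the algorithm, and run it on the constant function
$1$. Its queries and its output form a list of at most $T+1$ sets. If none of
them is within distance $\eps n$ of $R$, then the run on $f_R$ is the same, and it
fails. For uniformly random $R$, Hoeffding's inequality shows that a fixed set is
within distance $\eps n$ of $R$ with probability at most
$\exp(-2(1/2-\eps)^2n)$. Averaging over $R$ and the random choices, we obtain
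\[
 2/3\le(T+1)\exp(-2(1/2-\eps)^2n).
\]
This proves Theorem \ref{thm:lower}.

\subsection{Proof of Theorem \ref{thm:global}}\label{SCglobal}

An \Lnat-convex function satisfies the translation-submodular inequality
\cite[Section 7.1]{Mdca}
\begin{equation}\label{eqn:trans}
 h(p)+h(q)\ge h((p-\lambda\1)\vee q)+h(p\wedge(q+\lambda\1))
 \qquad(\lambda\in\Z_+).
\end{equation}
This implies (I) and (II), so Theorem \ref{thm:direction} applies to $h$.

Let $p$ be the current vector, and put
$\delta=\min_{\sigma,X}h(p+\sigma e_X)-h(p)\le0$. Take $q\in\dom h$. If $q-p$ has
a positive component, let $Y=\arg\max_i\{q(i)-p(i)\}$. Then \eqref{eqn:trans} for
the pair $(q,p)$ and $\lambda=\max_i\{q(i)-p(i)\}-1$ gives
\[
 h(q)-h(q-e_Y)\ge h(p+e_Y)-h(p)\ge\delta .
\]
Similarly, if $p-q$ has a positive component, then $h(q)-h(q+e_Y)\ge\delta$ for
$Y=\arg\max_i\{p(i)-q(i)\}$. At most $K$ changes of each kind transform a
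minimizer $q$ into $p$. Hence the error $D=h(p)-\min h$ satisfies
$\delta\le-D/(2K)$.

By Theorem \ref{thm:direction} and the Lipschitz condition, the error after the
next move is at most
\[
 D+\delta+\eps nL\le\Big(1-\frac1{2K}\Big)D+\eps nL .
\]
The initial error is at most $nKL$. After $T=\lceil2K\ln(1/\eps)\rceil$ moves it
is therefore at most $\exp(-T/(2K))\,nKL+2\eps nKL\le3\eps nKL$. This proves
Theorem \ref{thm:global}.

\end{document}
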